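# ON THE EXACT CONTRACTION THRESHOLD OF THE BREGMAN PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a Legendre function on $\mathbb R^n$, $n\ge2$. We determine when the Bregman resolvents, with parameter $\lambda$, of all functions that are $\mu$-strongly convex relative to $h$ are contractions in one common metric and with one common factor. The answer depends on a single constant $\Lambda(h)\in[1,\infty]$. If $1+\lambda\mu>\Lambda(h)$, the best factor over all metrics is $\Lambda(h)/(1+\lambda\mu)$. If $1+\lambda\mu<\Lambda(h)$, some finite composition of these resolvents is chaotic. The constant equals $1$ only for quadratic kernels, equals $p/(2\sqrt{p-1})$ for $\|x\|^p$ with $p>1$, and is infinite whenever $\operatorname{dom}h\ne\mathbb R^n$. For strongly convex smooth kernels, we also find the exact worst-case Euclidean Lipschitz constant of $k$ steps on a fixed objective. Finally, we give thresholds for relatively smooth objectives, which also cover mirror descent.

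**Keywords.** Bregman proximal point algorithm; Contraction; D-resolvent; Relative strong convexity.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. A standard method for the problem

$$\min_x f(x)\tag{1.1}$$

is the Bregman proximal point algorithm (BPPA) of Censor and Zenios [1],

$$x_{k+1}=\arg\min_x\Big\{f(x)+\frac1\lambda D_h(x,x_k)\Big\}.\tag{1.2}$$

Here $h$ is a Legendre function, called the kernel, and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. One step of (1.2) applies the D-resolvent $J_{\lambda f}=(\nabla h+\lambda\partial f)^{-1}\circ\nabla h$ of [2].

When $h=\frac12\|\cdot\|^2$ and $f$ is $\mu$-strongly convex, $J_{\lambda f}$ is a contraction with factor $1/(1+\lambda\mu)$ [3]. Guo and Zhu [4] proved that (1.2) converges linearly in Bregman distance whenever $f$ is strongly convex relative to $h$. They pointed out that they could not extend the contraction property to general kernels [4, Remark 3.1]. For an $\alpha$-strongly convex and $\beta$-smooth kernel, with $\kappa=\beta/\alpha$, they obtained the Lipschitz constant $\kappa/(1+\lambda\mu)$, which refines the constant $\kappa$ of [5, Proposition 3.10]. This gives a contraction when $\lambda\mu>\kappa-1$. For general kernels there is a Bregman form of firm nonexpansiveness [2, 6], but it is not a Lipschitz estimate. In the negative direction, Asi et al. [7] gave a noncontractive step of mirror descent, and Vansover-Hager et al. [8] showed that mirror descent can amplify an initial perturbation exponentially.

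These results leave open whether a better choice of distance restores contraction. We therefore ask:

*For which $h$, $\lambda$ and $\mu$ is there a metric in which the D-resolvents of all relatively $\mu$-strongly convex functions are contractions with a common factor, and what is the best factor?*

The metric must not depend on $f$. Otherwise the question reduces to a converse of Banach's theorem [9], and the answer cannot be used when the objective changes between steps, as it does in incremental and stochastic methods.

Theorem 3.1 answers this question for every Legendre kernel in dimension $n\ge2$. The threshold is $\lambda\mu=\Lambda(h)-1$, with $\Lambda(h)$ defined in (2.2), and below it cyclic BPPA can be chaotic. Theorem 3.2 estimates $\Lambda(h)$ and shows that the threshold is positive for every nonquadratic kernel. For the class of kernels in [4], the condition $\lambda\mu>\kappa-1$ improves to

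$$\lambda\mu>\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa}.\tag{1.3}$$

Theorem 3.3 shows that (1.3) is sharp for that class even with a single fixed objective. Theorem 3.4 treats relatively smooth objectives and mirror descent.

Section 2 collects definitions and auxiliary facts, Section 3 proves the main results, and Section 4 concludes.

## 2. Preliminary

Throughout, $n\ge2$, $\lambda>0$, $\mu\ge0$ and $q=1/(1+\lambda\mu)$. The Euclidean norm is $\|\cdot\|$, and $N^*$ denotes the dual of a norm $N$. For $\kappa\ge1$ we use the increasing function

$$C(\kappa)=\frac{1+\kappa}{2\sqrt\kappa},\qquad C(\infty)=\infty.$$

**Definition 2.1.** [10] A proper lower semicontinuous convex function $h$ is *Legendre* if it is differentiable and strictly convex on $\Omega=\operatorname{int}\operatorname{dom}h\neq\emptyset$, and $\|\nabla h(x_k)\|\to\infty$ whenever $x_k\in\Omega$ tends to a boundary point of $\Omega$.

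In this case $h^*$ is Legendre, and $\nabla h$ is a homeomorphism of $\Omega$ onto $\Omega^*=\operatorname{int}\operatorname{dom}h^*$ with inverse $\nabla h^*$ [10, Theorem 26.5].

**Definition 2.2.** [4, 11] A proper lower semicontinuous convex function $f$ is *$\mu$-strongly convex relative to $h$* if
$$f(y)\ge f(x)+\langle g,y-x\rangle+\mu D_h(y,x)$$
for all $x\in\Omega$, $g\in\partial f(x)$ and $y\in\operatorname{dom}f$. We write $\mathcal F_\mu$ for the set of such $f$ whose resolvent $J_{\lambda f}$ is defined on all of $\Omega$.

Let $f\in\mathcal F_\mu$, $p=J_{\lambda f}x$ and $p'=J_{\lambda f}x'$. Adding the inequalities of Definition 2.2 at $p$ and $p'$ gives, as in [4, (3.11)],

$$\langle p'-p,\nabla h(p')-\nabla h(p)\rangle\le q\,\langle p'-p,\nabla h(x')-\nabla h(x)\rangle.\tag{2.1}$$

**Definition 2.3.** A *secant* of $h$ is a couple $(a,b)=(p'-p,\nabla h(p')-\nabla h(p))$ with $p\ne p'$ in $\Omega$. Note that $\langle a,b\rangle>0$. We set

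$$\Lambda(h)=\sup\Bigg(\prod_{i=1}^m\frac{|\langle a_i,b_{i-1}\rangle|}{\langle a_i,b_i\rangle}\Bigg)^{1/m},\tag{2.2}$$

where the supremum is over all $m\ge1$ and all secants $(a_1,b_1),\dots,(a_m,b_m)$, with $b_0=b_m$.

Taking $m=1$ gives $\Lambda(h)\ge1$. The constant is invariant under linear changes of variables, and reversing the cycles shows that $\Lambda(h^*)=\Lambda(h)$. If $h$ is quadratic, the Cauchy–Schwarz inequality gives $\Lambda(h)=1$.

**Definition 2.4.** Let $\mathcal H(h)$ be the set of averaged Hessians $H_\varphi=\int h\,\nabla^2\varphi\,dx$, where $0\le\varphi\in C_c^\infty(\Omega)$ and $\varphi\ne0$. They are positive definite by strict convexity. Let $\operatorname{cond}(H_1,H_2)$ be the ratio of the largest to the smallest eigenvalue of $H_1^{-1}H_2$, and put
$$K(h)=\sup\{\operatorname{cond}(H_1,H_2):H_1,H_2\in\mathcal H(h)\}.$$

If $\nabla h\in W^{1,1}_{\rm loc}$, then $H_\varphi=\int\varphi\,\nabla^2h\,dx$. For every Legendre $h$, secants and averaged Hessians are related by

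$$b=\lim_{\varepsilon\downarrow0}H_\varepsilon a,\qquad H_\varphi a=\lim_{t\downarrow0}\frac1t\int\varphi(x)\big(\nabla h(x+ta)-\nabla h(x)\big)\,dx.\tag{2.3}$$

Here $H_\varepsilon=\int_0^1\nabla^2h_\varepsilon(p+ta)\,dt\in\mathcal H(h)$, and $h_\varepsilon$ is a mollification of $h$.

We need three known results.

**Lemma 2.1** (Kantorovich). *If $\alpha I\preceq H\preceq\beta I$ with $\alpha>0$, then $\|a\|\,\|Ha\|\le C(\beta/\alpha)\langle a,Ha\rangle$ for all $a$.*

This follows from $\|Ha\|^2+\alpha\beta\|a\|^2\le(\alpha+\beta)\langle a,Ha\rangle$.

**Lemma 2.2.** [12] *An injective map from an open convex subset of $\mathbb R^n$, $n\geq2$, into $\mathbb R^n$ that maps segments onto segments has the form $x\mapsto(Ax+u)/(\langle v,x\rangle+t)$.*

**Lemma 2.3.** [13] *Let $\Phi$ be a continuous self-map of a compact interval $[u,w]$. If $\Phi([u,v])=\Phi([v,w])=[u,w]$ for some interior point $v$, then $\Phi$ has periodic points of every period and topological entropy at least $\log2$.*

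The lower bounds in Theorem 3.1 use only the *segment objectives*

$$f=\mu h+\langle v,\cdot\rangle+\iota_S,\tag{2.4}$$

where $v\in\mathbb R^n$ and $\iota_S$ is the indicator function of a nondegenerate segment $S=[p,p']\subset\Omega$. If $(a,b)$ is the secant of $p,p'$, put

$$\tau_S(x)=\frac{\langle a,\nabla h(x)-\nabla h(p)\rangle}{\langle a,b\rangle},\qquad x\in\Omega.$$

This function maps $S$ homeomorphically onto $[0,1]$. A *pair* is a two-point subset of $\Omega$. The *gap* of a pair $\{z,z'\}\subset S$ is $|\tau_S(z)-\tau_S(z')|$. For pairs $e,e'$, we write $e\to e'$ if the resolvent of some objective (2.4) on the segment $\operatorname{conv}e'$ maps $e$ onto $e'$. We say that $e$ *reaches* $e'$ if a finite chain of such steps leads from $e$ to $e'$.

**Proposition 2.1.** *Let $S\subset\Omega$ be a segment.*

(i) *The function (2.4) belongs to $\mathcal F_\mu$, and $J_{\lambda f}x$ is the point of $S$ at which $\tau_S$ equals the projection of $q\tau_S(x)+t$ onto $[0,1]$. The constant $t$ takes every real value as $v$ varies.*

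(ii) *We have $\{x,x'\}\to e$ for every pair $e\subset S$ of gap at most $q|\tau_S(x)-\tau_S(x')|$.*

(iii) *Every pair reaches all pairs in $S$ of sufficiently small gap.*

*Proof.* (i) Since $f-\mu h$ is convex, $f$ is $\mu$-strongly convex relative to $h$. The point $J_{\lambda f}x$ minimizes $q^{-1}h(z)+\langle\lambda v-\nabla h(x),z\rangle$ over the compact set $S$. The derivative of this function in the direction $a$ has the sign of $\tau_S(z)-q\tau_S(x)-t$, where $t$ is a nonconstant affine function of $v$.

(ii) Let $S'=\operatorname{conv}e$. Since $\tau_{S'}$ is an affine function of $\tau_S$, the hypothesis reads $q|\tau_{S'}(x)-\tau_{S'}(x')|\ge1$. Apply (i) to $S'$, choosing $t$ so that the smaller of $q\tau_{S'}(x)+t$ and $q\tau_{S'}(x')+t$ is zero.

(iii) Let $e$ be a pair with secant $(a_e,b_e)$, and fix $z\in\Omega$. For small $\varepsilon>0$, the nonempty open set
$$W=\{z':\|z'-z\|<\varepsilon,\ 2\langle z'-z,b_e\rangle>\|z'-z\|\,\|b_e\|\}$$
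lies in $\Omega$, and $\|\nabla h(z')-\nabla h(z)\|\le q\|b_e\|/2$ on $W$. Every $z'\in W$ then satisfies
$$\langle z'-z,\nabla h(z')-\nabla h(z)\rangle\le q\langle z'-z,b_e\rangle,$$
so $e\to\{z,z'\}$ by (ii). Since $\nabla h(W)$ is open, we can choose $z'\in W$ with $\tau_S(z')\ne\tau_S(z)$. Now apply (ii) again. □

## 3. Contraction of the Bregman resolvent

We first construct the optimal metric. The number $\Lambda(h)$ is a cycle mean of the kind that gives the joint spectral radius of rank-one matrices [14], here the projections $ba^{\mathsf T}/\langle a,b\rangle$. The next proof adapts the norm of Rota and Strang [15] and the chain construction for cyclically monotone maps [10, Theorem 24.8].

**Proposition 3.1.** *If a norm $N$ and a constant $c$ satisfy*

$$N^*(a)\,N(b)\le c\,\langle a,b\rangle\quad\text{for all secants }(a,b),\tag{3.1}$$

*then $\Lambda(h)\le c$. If $\Lambda(h)<\infty$, some norm satisfies (3.1) with $c=\Lambda(h)$.*

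*Proof.* The first claim follows by inserting $|\langle a_i,b_{i-1}\rangle|\le N^*(a_i)N(b_{i-1})$ into (2.2).

For the second, write $\Lambda=\Lambda(h)$ and rescale each secant so that $\langle a,b\rangle=1$. Fix a secant $(a_0,b_0)$, coming from points $p_0,p_0'$, and define

$$N(y)=\sup\ \Lambda^{-m}\big|\langle a_1,y\rangle\langle a_2,b_1\rangle\cdots\langle a_m,b_{m-1}\rangle\langle a_0,b_m\rangle\big|.$$

The supremum is over $m\ge0$ and all secants $(a_i,b_i)$, $1\le i\le m$, and the term for $m=0$ is $|\langle a_0,y\rangle|$. Thus $N$ is a seminorm, possibly taking the value $\infty$. By (2.2), $N(b_0)\le\Lambda$. Placing one more secant at the start of a chain gives

$$|\langle a,y\rangle|\,N(b)\le\Lambda N(y)\tag{3.2}$$

for every secant $(a,b)$ with $\langle a,y\rangle\ne0$.

Consider the secants of $p_0,p'$ for $p'$ in a small neighborhood of $p_0'$. They satisfy $\langle a,b_0\rangle\ne0$ and $\langle a_0,b\rangle\ne0$. Their vectors $a$ span $\mathbb R^n$, and so do their vectors $b$, because $\nabla h$ is open. For these secants, (3.2) with $y=b_0$ gives $N(b)<\infty$, so $N$ is finite everywhere. They also satisfy $N(b)\ge|\langle a_0,b\rangle|>0$, so (3.2) shows that $N(y)=0$ only for $y=0$. Hence $N$ is a norm, and (3.2) yields (3.1). □

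The next result transfers the growth along a cycle in (2.2) to arbitrarily small pairs. It requires no differentiability of $\nabla h$.

**Proposition 3.2.** *Let $0<\theta<q\Lambda(h)$. There are a segment $S\subset\Omega$, an integer $m\ge1$ and $\ell_0\in(0,q]$ with the following property. For each $\ell\in(0,\ell_0]$, some pair in $S$ of gap $\ell$ reaches, in $m$ steps, every pair in $S$ of gap at most $\theta^m\ell$.*

*Proof.* Choose segments $S_1,\dots,S_m=S_0$ whose secants satisfy $\prod_i\gamma_i>\theta^m$, where
$$\gamma_i=\frac{q|\langle a_i,b_{i-1}\rangle|}{\langle a_i,b_i\rangle}.$$
Pick $\theta_i\in(0,\gamma_i)$ with $\prod_i\theta_i=\theta^m$. Let $z(s)$ be the point of $S_{i-1}$ with $\tau_{S_{i-1}}(z(s))=s$, and put $\psi(s)=q\,\tau_{S_i}(z(s))$. Then $\psi$ is continuous on $[0,1]$ and $|\psi(1)-\psi(0)|=\gamma_i$. Hence, as $\ell\downarrow0$,

$$\Big|\int_0^{1-\ell}\big(\psi(s+\ell)-\psi(s)\big)\,ds\Big|=\Big|\int_{1-\ell}^1\psi-\int_0^\ell\psi\Big|=(\gamma_i+o(1))\,\ell.$$

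For every small $\ell$ there is therefore an $s$ with $|\psi(s+\ell)-\psi(s)|\ge\theta_i\ell$. By Proposition 2.1(ii), the pair $e_{i-1}(\ell)=\{z(s),z(s+\ell)\}$ goes in one step to every pair in $S_i$ of gap at most $\theta_i\ell$. Take $S=S_0$ and follow the chain
$$e_0(\ell)\to e_1(\theta_1\ell)\to\cdots\to e_{m-1}(\theta_1\cdots\theta_{m-1}\ell)$$
by one more step. □

**Theorem 3.1.** *Let $h$ be a Legendre function on $\mathbb R^n$, $n\ge2$, and put $\rho=\Lambda(h)/(1+\lambda\mu)$.*

(i) *If $\Lambda(h)<\infty$, there is a norm $N$, depending only on $h$, such that $J_{\lambda f}$ is $\rho$-Lipschitz for every $f\in\mathcal F_\mu$ in the metric*
$$d_h(x,x')=N(\nabla h(x)-\nabla h(x')).$$

(ii) *If the resolvents of all segment objectives are $\rho'$-Lipschitz in some metric on $\Omega$, with $\rho'<1$, then $\rho'\ge\rho$.*

(iii) *If $\rho>1$, there are finitely many segment objectives $f_1,\dots,f_M$ such that $\Phi=J_{\lambda f_M}\circ\cdots\circ J_{\lambda f_1}$ maps a segment onto itself, with periodic points of every period and topological entropy at least $\log2$.*

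*In particular, a common contraction metric with a common factor exists if and only if $\lambda\mu>\Lambda(h)-1$, and the best factor is then $\rho$.*

*Proof.* (i) Take $N$ from Proposition 3.1. If the images of $x,x'$ are distinct and have secant $(a,b)$, then (3.1) and (2.1) give
$$N^*(a)N(b)\le\Lambda(h)\langle a,b\rangle\le\rho\,\langle a,\nabla h(x')-\nabla h(x)\rangle\le\rho\,N^*(a)\,d_h(x,x').$$

(ii) Let $d$ be the metric, and suppose that $\rho'<\rho$. Apply Proposition 3.2 with $\rho'<\theta<\min\{1,\rho\}$, and write $S=[p,p']$. Let $\omega(\ell)$ be the supremum of $d$ over the pairs in $S$ of gap at most $\ell$.

By Proposition 2.1(ii), $\{p,p'\}$ goes in one step to every pair of gap at most $q$. Hence $\omega(\ell_0)\le\rho'd(p,p')<\infty$. Proposition 3.2 gives $\omega(\theta^m\ell)\le(\rho')^m\omega(\ell)$ for $\ell\le\ell_0$. Divide $S$ into pieces of gap at most $\theta^{mk}\ell_0$. The triangle inequality yields
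$$d(p,p')\le\lceil\theta^{-mk}\ell_0^{-1}\rceil\,(\rho')^{mk}\,\omega(\ell_0)\longrightarrow0\qquad(k\to\infty),$$
which is impossible.

(iii) Apply Proposition 3.2 with $1<\theta<\rho$. By Proposition 2.1(iii), any given pair reaches all pairs in $S$ of gap at most some $\ell>0$. As long as $\ell\le\ell_0$, Proposition 3.2 allows us to replace $\ell$ by $\theta^m\ell$. Hence *every* pair reaches all pairs in $S$ of gap at most $\ell_0$. Fix one of these pairs and call it $e^*$.

We next claim that some segment $S'\subset\Omega$ has a gradient image that is not contained in a line. Otherwise the continuous injection $\nabla h$ maps segments onto segments, and so has the form in Lemma 2.2. Its Jacobian is then a scalar multiple of $A-\nabla h(x)v^{\mathsf T}$, and it must be symmetric. Thus $yv^{\mathsf T}$ is symmetric for all $y$ in the open set $\Omega^*-\Omega^*$, which forces $v=0$ because $n\ge2$. So $\nabla h$ is affine and $\Lambda(h)=1$, contrary to $\rho>1$.

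The segment $S'$ has subsegments of arbitrarily small gap with the same property, since otherwise overlapping subsegments would all be mapped into one line. By Proposition 2.1(iii), we can choose such a subsegment $I=[u,w]$ so that $e^*$ reaches $\{u,w\}$. Consequently every pair reaches $\{u,w\}$.

Choose an interior point $z$ of $I$ and a vector $a$ with
$$\langle a,\nabla h(u)\rangle=\langle a,\nabla h(w)\rangle\ne\langle a,\nabla h(z)\rangle.$$
Take any segment in $\Omega$ parallel to $a$. By Proposition 2.1(i), there is an objective $f_1$ on it whose resolvent sends both $u$ and $w$ to its midpoint, and sends $z$ to a different point. These two images form a pair. Let $f_2,\dots,f_M$ carry this pair onto $\{u,w\}$.

The map $\Phi$ is continuous and takes values in $I$. It sends $u$ and $w$ to one endpoint of $I$, and $z$ to the other. Hence $\Phi([u,z])=\Phi([z,w])=I$, and Lemma 2.3 applies. □

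Next we estimate $\Lambda(h)$ in terms of the Hessians of $h$.

**Theorem 3.2.** *Let $h$ be a Legendre function on $\mathbb R^n$, $n\ge2$.*

(i) *We have $C(\sqrt{K(h)})\le\Lambda(h)\le C(K(h))$. Moreover, $\Lambda(h)\le C(\kappa)$ if some positive definite $Q$ satisfies $\operatorname{cond}(Q,H)\le\kappa$ for all $H\in\mathcal H(h)$.*

(ii) *If $\Lambda(h)<\infty$, then $\Omega=\Omega^*=\mathbb R^n$.*

(iii) *$\Lambda(h)=1$ if and only if $h$ is quadratic.*

*Proof.* (i) For fixed $a$, the vectors $b$ satisfying the inequality in (3.1) form a closed convex cone, which does not change when $a$ is multiplied by a positive number. By (2.3), condition (3.1) is therefore equivalent to

$$N^*(a)N(Ha)\le c\,\langle a,Ha\rangle\quad\text{for all }a\in\mathbb R^n,\ H\in\mathcal H(h).\tag{3.3}$$

After a change of variables that makes $Q=I$, Lemma 2.1 and Proposition 3.1 give $\Lambda(h)\le C(\kappa)$. Taking $Q\in\mathcal H(h)$ gives $\Lambda(h)\le C(K(h))$.

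For the lower bound, assume that $\Lambda(h)<\infty$, and let $H_1,H_2\in\mathcal H(h)$ with $\operatorname{cond}(H_1,H_2)=\kappa^2$. In suitable coordinates both matrices are diagonal, and their leading $2\times2$ blocks are positive multiples of

$$\operatorname{diag}(\kappa,1)\quad\text{and}\quad\operatorname{diag}(1,\kappa).\tag{3.4}$$

Take $a_1=(1,\sqrt\kappa,0,\dots,0)$ and $a_2=(\sqrt\kappa,1,0,\dots,0)$. Then (3.3), for the optimal norm, gives
$$C(\kappa)^2=\frac{\langle a_2,H_1a_1\rangle\langle a_1,H_2a_2\rangle}{\langle a_1,H_1a_1\rangle\langle a_2,H_2a_2\rangle}\le\Lambda(h)^2.$$

(ii) By Proposition 3.1 and the equivalence of norms, there is $\delta>0$ with

$$\langle a,b\rangle\ge\delta\|a\|\,\|b\|\quad\text{for all secants}.\tag{3.5}$$

If $\Omega\ne\mathbb R^n$, some open ball $B\subset\Omega$ touches the boundary of $\Omega$ at a point $\bar x$. Choose $x_k\in\Omega$ with $x_k\to\bar x$ and $\nabla h(x_k)/\|\nabla h(x_k)\|\to\nu$. Since $\|\nabla h(x_k)\|\to\infty$, (3.5) gives
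$$\langle\nu,\bar x-x\rangle\ge\delta\|\bar x-x\|\qquad(x\in B).$$
As $n\ge2$, the directions of $\bar x-x$ accumulate at two opposite unit vectors, which is a contradiction. The same argument applies to $h^*$.

(iii) If $\Lambda(h)=1$, then $K(h)=1$ by (i). After a change of variables, the distributional Hessian of $h$ is $\sigma I$ for a scalar distribution $\sigma$. For $j\ne i$ we have $\partial_i\sigma=\partial_j(\partial_i\partial_jh)=0$. So $\sigma$ is constant and $h$ is quadratic. The converse was noted after Definition 2.3. □

**Corollary 3.1.** *For $n\ge2$, the constant $\Lambda(h)$ takes the following values.*

| Kernel $h$ | $\Lambda(h)$ |
|---|---|
| $\frac1p\lVert x\rVert^p$, $1<p<\infty$ | $\dfrac{p}{2\sqrt{p-1}}$ |
| $\frac14\lVert x\rVert^4+\frac12\lVert x\rVert^2$ | $2/\sqrt3$ |
| $\sum_i\phi(x_i)$, where $\phi\in C^2(\mathbb R)$, $\inf\phi''=\alpha>0$, $\sup\phi''=\beta<\infty$ | $\dfrac{\alpha+\beta}{2\sqrt{\alpha\beta}}$ |
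| $\sum_i\lvert x_i\rvert^p$ with $1<p<\infty$, $p\ne2$; $\ \sum_ix_i\log x_i$; $\ -\sum_i\log x_i$ | $\infty$ |

*Proof.* In the first three rows, the Hessians have condition number at most $\kappa=\max\{p-1,1/(p-1)\}$, $3$ and $\beta/\alpha$, respectively. This bound passes to their averages. Now compare the Hessians at two points that differ by exchanging the first two coordinates, using $se_1$ and $se_2$ in the radial cases. Their relative condition number can be made arbitrarily close to $\kappa^2$. Hence $\Lambda(h)=C(\kappa)$ by Theorem 3.2(i). In the last row, the same comparison gives $K(h)=\infty$. □

**Remark 3.1.** When $\Lambda(h)<\infty$, the metric $d_h$ is complete by Theorem 3.2(ii). Thus, for $\lambda\mu>\Lambda(h)-1$, cyclic BPPA on any finite family in $\mathcal F_\mu$ converges linearly in $d_h$ to a unique cycle. This covers the power kernels with $p\ne2$, which are neither strongly convex nor smooth. Condition (3.5), which characterizes $\Lambda(h)<\infty$, is the $\delta$-monotonicity studied by Kovalev [16] in the theory of quasiconformal maps.

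Theorem 3.1 allows the objective to change between steps. For the kernels of [4], the same threshold already appears with one fixed objective and the Euclidean distance.

**Theorem 3.3.** *Let $h$ be $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^n$, let $\kappa=\beta/\alpha$, and let $f\in\mathcal F_\mu$. The Euclidean Lipschitz constant of the $k$-th iterate of $J_{\lambda f}$ satisfies*

$$\operatorname{Lip}(J_{\lambda f}^k)\le\frac{\kappa\,C(\kappa)^{k-1}}{(1+\lambda\mu)^k}\qquad(k\ge1).\tag{3.6}$$

*For all $0<\alpha\le\beta$, $\lambda>0$, $\mu\ge0$ and $n\ge2$, there is one such pair $(h,f)$ for which equality holds for every $k$.*

*Proof.* Consider two runs of the algorithm, and let $\xi_j$ and $\eta_j$ be the differences of their iterates and of their gradients $\nabla h$. We have $\|\eta_0\|\le\beta\|\xi_0\|$. By Lemma 2.1 and (2.3), the Euclidean norm satisfies (3.1) with $c=C(\kappa)$. As in Theorem 3.1(i), this gives $\|\eta_j\|\le qC(\kappa)\|\eta_{j-1}\|$. Finally, (2.1) gives $\alpha\|\xi_k\|\le q\|\eta_{k-1}\|$. These three estimates prove (3.6).

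For equality it suffices to take $n=2$, since $h$ can be taken quadratic in the other coordinates. Put
$$\gamma=\frac{\alpha+\beta}2,\qquad r=\frac q2,\qquad\nu=\frac\gamma{q\lambda},\qquad z_j=r^j(1,1)\quad(j\ge0).$$
Let $D_j$ be diagonal matrices with entries in $\{\alpha,\beta\}$, and let $a_j$ be unit vectors with unit normals $n_j$. We choose them at the end of the proof.

Let $\zeta$ be a $1$-Lipschitz function supported in $[-\frac14,\frac14]$, with $\zeta(s)=s$ near $0$. Define $h(x)=\phi_1(x_1)+\phi_2(x_2)$ by
$$\phi_i'(t)=\gamma t+\sum_j\big((D_j)_{ii}-\gamma\big)\,r^j\,\zeta(r^{-j}t-1).$$
The summands have disjoint supports, so $h$ is $\alpha$-strongly convex and $\beta$-smooth. Moreover, $\nabla h(z_j+\xi)=\gamma z_j+D_j\xi$ for small $\xi$.

Define $f=\mu h+\sup_jg_j$, where
$$g_j(x)=\nu\langle z_j,x\rangle-\frac\nu2\|z_j\|^2+\frac\nu8r^j\,|\langle n_j,x-z_j\rangle|.$$
For $i\ne j$ we have $\|z_i-z_j\|\ge\frac12\max\{r^i,r^j\}$, and hence
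$$g_i(z_j)\le g_j(z_j)-\frac\nu4\|z_i-z_j\|^2\le g_j(z_j)-\frac\nu{16}r^{2j}.$$
The functions $g_i$ are uniformly Lipschitz, so their supremum is finite and equals $g_j$ near $z_j$. For small $s$, its subdifferential at $z_j+sa_j$ is $\nu z_j+\frac\nu8r^j[-n_j,n_j]$. Since $\gamma z_{j-1}=q^{-1}\gamma z_j+\lambda\nu z_j$, the optimality condition for (1.2) shows that, for small $\xi$,

$$J_{\lambda f}(z_{j-1}+\xi)=z_j+q\,\frac{\langle a_j,D_{j-1}\xi\rangle}{\langle a_j,D_ja_j\rangle}\,a_j.\tag{3.7}$$

Split the indices into consecutive blocks of lengths $k+1$, for $k=1,2,\dots$. In the block $j,\dots,j+k$, take $D_j=\beta I$ and $D_{j+k}=\alpha I$. Let the matrices in between alternate between $\operatorname{diag}(\beta,\alpha)$ and $\operatorname{diag}(\alpha,\beta)$, starting with the former. Let $a_j$ point along $(1,\sqrt\kappa)$, and within the block let $a_{i+1}$ point along $D_ia_i$.

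For $j<i<j+k$, the directions of $a_i$ alternate between $(1,\sqrt\kappa)$ and $(\sqrt\kappa,1)$, and $\|D_ia_i\|=C(\kappa)\langle a_i,D_ia_i\rangle$. By (3.7), $k$ steps multiply the length of a small perturbation of $z_j$ along $a_j$ by
$$q^k\prod_{i=j+1}^{j+k}\frac{\|D_{i-1}a_{i-1}\|}{\langle a_i,D_ia_i\rangle}=q^k\,\frac\beta\alpha\,C(\kappa)^{k-1}.\qquad\square$$

**Remark 3.2.** The case $k=1$ shows that the Euclidean constant in [4, Proposition 3.1] is optimal. However, some iterate of $J_{\lambda f}$ is a Euclidean contraction as soon as (1.3) holds. If $\mu>0$ and the strict reverse of (1.3) holds, then $\operatorname{Lip}(J_{\lambda f}^k)$ grows exponentially in the example above, although every orbit converges linearly by [4, Theorem 3.2].

The bad objectives used so far are nonsmooth. We now show that smoothness changes the threshold but does not remove it. For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ consist of the differentiable functions $f$ on $\Omega$ for which $f-\mu h$ and $Lh-f$ are convex [11]. We consider two maps $T_f$, each with associated numbers $s>t\ge0$:

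- the resolvent $T_f=(\nabla h+\lambda\nabla f)^{-1}\circ\nabla h$, with $s=1/(1+\lambda\mu)$ and $t=1/(1+\lambda L)$;
- the mirror descent step $T_f=\nabla h^*\circ(\nabla h-\lambda\nabla f)$, where $\lambda L\le1$, with $s=1-\lambda\mu$ and $t=1-\lambda L$.

Let $\rho_\kappa$ be the positive root of $\rho^2-C(\kappa)(s-t)\rho-st=0$. Then $\rho_\kappa<1$ if and only if $C(\kappa)(s-t)<1-st$, that is,

$$C(\kappa)(L-\mu)<L+\mu\pm\lambda\mu L,\tag{3.8}$$

with the plus sign for the resolvent and the minus sign for mirror descent.

**Theorem 3.4.** *Let $h$ be a Legendre function on $\mathbb R^n$, $n\ge2$, and let $T_f$ be either of these maps.*

(i) *Suppose that $\operatorname{cond}(I,H)\le\kappa$ for all $H\in\mathcal H(h)$. Then, for every $f\in\mathcal F_{\mu,L}$ and wherever $T_f$ is defined,*
$$\|\nabla h(T_fx)-\nabla h(T_fx')\|\le\rho_\kappa\|\nabla h(x)-\nabla h(x')\|.$$

(ii) *Suppose that $h$ is $C^2$ near two points $z_1,z_2$, with positive definite Hessians $H_1,H_2$ at these points and $\operatorname{cond}(H_1,H_2)=\kappa^2$. If $\rho_\kappa>1$, there are $f_1,f_2\in\mathcal F_{\mu,L}$ such that $T_{f_2}\circ T_{f_1}$ has two distinct fixed points.*

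*Proof.* Put $\sigma=(\kappa-1)/(\kappa+1)$, so that $\sigma^2=1-C(\kappa)^{-2}$.

(i) Let $p,p'$ be the two outputs in the case of the resolvent, and the two inputs in the case of mirror descent. Let $U$ and $V$ be the increments of $\nabla(f-\mu h)$ and $\nabla(Lh-f)$ from $p$ to $p'$. We claim that

$$\langle U,V\rangle\ge-\sigma\|U\|\,\|V\|.\tag{3.9}$$

By mollifying as in (2.3), we may assume that $U=A(p'-p)$ and $V=B(p'-p)$, where $A,B\succeq0$ and $A+B\in\mathcal H(h)$. The matrix $A(A+B)^{-1}B=A-A(A+B)^{-1}A$ is positive semidefinite, so $\langle U,(A+B)^{-1}V\rangle\ge0$. A positive multiple of $(A+B)^{-1}$ lies within $\sigma$ of $I$ in operator norm, and (3.9) follows.

The increments of $\nabla h$ and $\nabla f$ from $p$ to $p'$ are $(U+V)/(L-\mu)$ and $(LU+\mu V)/(L-\mu)$. In both cases, therefore, the input and output increments of $\nabla h$ equal $u+v$ and $tu+sv$, for suitable positive multiples $u$ of $U$ and $v$ of $V$. With $\rho=\rho_\kappa\ge s$,
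$$\rho^2\|u+v\|^2-\|tu+sv\|^2=(\rho^2-t^2)\|u\|^2+(\rho^2-s^2)\|v\|^2+2(\rho^2-st)\langle u,v\rangle.$$
This is nonnegative by (3.9), because
$$(\rho^2-s^2)(\rho^2-t^2)=(\rho^2-st)^2-\rho^2(s-t)^2=\sigma^2(\rho^2-st)^2.$$

(ii) Use the coordinates (3.4), and let $\{i,j\}=\{1,2\}$. For $w_1=(\xi+\eta,\xi-\eta,0,\dots,0)$ and $w_2=(\xi-\eta,\xi+\eta,0,\dots,0)$, both numbers $\langle w_i-tw_j,H_i^{-1}(sw_j-w_i)\rangle$ are positive multiples of
$$2\sigma(1-st)\xi\eta-(1-s)(1-t)\xi^2-(1+s)(1+t)\eta^2.$$
This form has positive discriminant exactly when $C(\kappa)(s-t)>1-st$, that is, when $\rho_\kappa>1$. Choose $\xi,\eta$ that make it positive.

For the resolvent, put $d_i=(w_j-w_i)/\lambda$. For mirror descent, first exchange $w_1$ and $w_2$, and then put $d_i=(w_i-w_j)/\lambda$. In both cases $\langle d_i-\mu w_i,H_i^{-1}(Lw_i-d_i)\rangle>0$. With $R=(L-\mu)/2$ and $y_i=d_i-\frac{L+\mu}2w_i$, this reads

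$$\langle y_i,H_i^{-1}y_i\rangle<R^2\langle w_i,H_i^{-1}w_i\rangle.\tag{3.10}$$

For small $\varepsilon>0$, let $z_i'=\nabla h^*(\nabla h(z_i)+\varepsilon w_i)$. We construct $\psi_i\in C_c^\infty(\Omega)$ such that $Rh\pm\psi_i$ are convex and $\nabla\psi_i(z_i')-\nabla\psi_i(z_i)=\varepsilon y_i$.

Work in coordinates in which $z_i=0$ and $H_i=I$, so that $z_i'=\varepsilon w_i+o(\varepsilon)$. By (3.10), we can fix $R_1<R_2<R$ with $\|y_i\|<R_1\|w_i\|$. For small $\varepsilon$, a suitable multiple $M$ of a reflection satisfies $\|M\|\le R_1$ and $Mz_i'=\varepsilon y_i$. Put $\psi_i(x)=\frac12\chi(x)\langle Mx,x\rangle$. Here $\chi$ is a smooth cutoff, independent of $\varepsilon$, with values in $[0,1]$. It equals $1$ near $0$ and is supported in a ball on which $R\,\nabla^2h\succeq R_2I$. Taking $\chi$ to be a slowly varying function of $\log\|x\|$ makes $\|x\|\,\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|$ as small as we wish. We can thus ensure that $\|\nabla^2\psi_i\|\le R_2$, and $\psi_i$ has the required properties for small $\varepsilon$.

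Now $f_i=\frac{L+\mu}2h+\psi_i+\langle v_i,\cdot\rangle$ belongs to $\mathcal F_{\mu,L}$, and $\nabla f_i(z_i')-\nabla f_i(z_i)=\varepsilon d_i$. Choose $v_i$ so that $T_{f_i}z_j=z_i$ for the resolvent, or $T_{f_i}z_i=z_j$ for mirror descent. By the choice of $d_i$, the same relations hold for the primed points. This gives two distinct fixed points. □

**Remark 3.3.** For the first three kernels in Corollary 3.1, condition (3.8) with $C(\kappa)=\Lambda(h)$ is therefore the exact condition for contraction on $\mathcal F_{\mu,L}$, apart from the case of equality. For the kernels in the last row, $\kappa$ in (ii) is unbounded. For them, no admissible step size and no ratio $L/\mu>1$ allows a common contraction metric for either method.

## 4. Conclusions

In dimension $n\ge2$, the D-resolvents of relatively $\mu$-strongly convex functions share a contraction metric and factor exactly when $1+\lambda\mu>\Lambda(h)$. When $1+\lambda\mu<\Lambda(h)$, their compositions can be chaotic. The large-step condition in [4] can thus be weakened to (1.3), but for contraction some such condition is necessary for every nonquadratic kernel.

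Two questions remain open. We have a closed form for $\Lambda(h)$ only when the upper and lower bounds of Theorem 3.2(i) coincide. Also, Theorem 3.1(iii) gives no bound on the number of objectives needed for chaos, although two suffice to produce several cycles in the setting of Theorem 3.4(ii).

## References

[1] Y. Censor, S.A. Zenios, Proximal minimization algorithm with D-functions, J. Optim. Theory Appl. 73 (1992), 451-464.

[2] H.H. Bauschke, J.M. Borwein, P.L. Combettes, Bregman monotone optimization algorithms, SIAM J. Control Optim. 42 (2003), 596-636.

[3] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877-898.

[4] K. Guo, C. Zhu, On the linear convergence of a Bregman proximal point algorithm, J. Nonlinear Var. Anal. 6 (2022), No. 2, 5-14.

[5] M.N. Bùi, P.L. Combettes, Warped proximal iterations for monotone inclusions, J. Math. Anal. Appl. 491 (2020), 124315.

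[6] Z. Wang, A. Themelis, Bregman level proximal subdifferentials and new characterizations of Bregman proximal operators, arXiv:2506.07333, 2025.

[7] H. Asi, V. Feldman, T. Koren, K. Talwar, Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry, arXiv:2103.01516, 2021.

[8] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren, Mirror descent beyond Euclidean stability: An exponential separation in initialization sensitivity, arXiv:2606.11431, 2026.

[9] C. Bessaga, On the converse of the Banach fixed-point principle, Colloq. Math. 7 (1959), 41-43.

[10] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[11] H. Lu, R.M. Freund, Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, SIAM J. Optim. 28 (2018), 333-354.

[12] S. Artstein-Avidan, D. Florentin, V. Milman, Order isomorphisms on convex functions in windows, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050, Springer, 2012, 61-122.

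[13] L.S. Block, W.A. Coppel, Dynamics in One Dimension, Lecture Notes in Math. 1513, Springer, Berlin, 1992.

[14] A.A. Ahmadi, P.A. Parrilo, Joint spectral radius of rank one matrices and the maximum cycle mean problem, Proc. 51st IEEE Conference on Decision and Control, 2012.

[15] G.-C. Rota, G. Strang, A note on the joint spectral radius, Indag. Math. 22 (1960), 379-381.

[16] L.V. Kovalev, Quasiconformal geometry of monotone mappings, J. London Math. Soc. 75 (2007), 391-408.
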